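# A GIRTH LAW FOR CAUSAL DEPROPAGATION WITH INSTRUMENTAL VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

IV-CRL recovers a linear latent DAG by peeling a total-effect matrix, and it succeeds exactly when three no-cancellation conditions hold. We ask how often they fail. The worst-case answer depends on the loading matrix only through one integer, its *girth* $g$. Over DAGs of out-degree at most $q$, the failing edge weights have worst-case codimension exactly $\max\{0,g-q-1\}$. At depth at most $H$, no weights fail if and only if $g\ge 2(1+q+\dots+q^H)$. The same law governs nonidentifiability itself. For random weights, we bound the probability of a near failure with an essentially optimal exponent, uniformly in depth. For generic loadings with $s$ nonzeros per column, $g$ is the girth of the supports in the sense of design theory. The largest systems that work for every such DAG are therefore high-girth Steiner systems, in which $p$ measurements carry $\binom{p}{s-1}/s$ latent variables.

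## 1 INTRODUCTION

Causal representation learning (CRL) looks for latent variables behind a vector of measurements, together with the causal graph connecting them. Most of its guarantees exclude certain coincidences among the parameters, so their value depends on how rare those coincidences are. We study this question for IV-CRL (Anonymous, 2026), which uses instruments with unknown targets and needs no pure measurements.

The model is

$$Z=BZ+\Gamma W+\varepsilon,\qquad X=LZ+\eta, \tag{1}$$

with latent variables $Z\in\mathbb R^d$, measurements $X\in\mathbb R^p$, and instruments $W$. Each loading column $\ell_j$ has at most $s$ nonzeros, and each latent node has at most $q$ children. The instruments reveal the columns $m_j$ of $M=L(I-B)^{-1}$ up to order and scale. Because

$$m_j=\ell_j+\sum_{k\in\mathrm{ch}(j)}B_{kj}m_k, \tag{2}$$

one can recognize sinks by their sparsity, subtract them from their parents, and continue upward. IV-CRL calls this *causal depropagation* and characterizes its success by conditions P1–P3. It compares P1 to faithfulness but does not determine how commonly the conditions hold.

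That comparison is discouraging. Unfaithful parameters of a Gaussian DAG form hypersurfaces, and much of the parameter space can lie near them (Uhler et al., 2013). Moreover, $m_j$ mixes the loadings of all descendants of $j$, so one might expect to need a condition on arbitrarily many loading columns.

Depropagation behaves better on both counts. Define the **girth**

$$g(L)=\min\{\|y\|_0:\ \|y\|_0\ge2,\ \|Ly\|_0\le s\}, \tag{3}$$

with $\min\varnothing=\infty$. It is the smallest number of loading columns whose mixture is sparse enough to pass for one column.

Our contributions are:

- **The exact size of the failure set.** Girth $q+2$ is necessary and sufficient for generic recovery of every DAG of out-degree at most $q$, at any depth. Each further unit of girth adds exactly one to the worst-case codimension of failure.
- **Optimal loading systems.** Full column rank is unnecessary. With three loadings per latent variable, $p$ measurements can support $p(p-1)/6$ latent variables for every fixed $q$ and all large admissible $p$, and no more.
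- **A strong-faithfulness bound uniform in depth.** Random weights come within $\lambda$ of failure with probability at most $Cd^{q+1}\lambda^{\alpha(g-q-1)}$, for every $\alpha<1$. This yields exact graph recovery from noisy instrument effects.

## 2 PROBLEM SETUP

Let $d\ge2$, $q\ge1$, and $1\le s<p$. We use the assumptions of IV-CRL without its rank condition on $L$:

(A1) *Exogeneity:* $\mathrm{Cov}(W)$ is nonsingular, and $W$ is uncorrelated with $\varepsilon$ and $\eta$.

(A2) *Targets:* instrument $k$ has exactly one target $t(k)$, and every latent variable is a target.

(A3) *Sparsity:* $\|\ell_j\|_0\le s$, and the graph with edges $j\to k$ for $B_{kj}\ne0$ is a DAG of out-degree at most $q$.

Then $\mathrm{Cov}(X,W)\mathrm{Cov}(W)^{-1}=M\Gamma$. Call a model *reduced* if no two columns of $M$ are linearly dependent. In a reduced model, grouping proportional columns of $M\Gamma$ gives $d$, the target partition, and $M$ up to relabeling and scaling. Conversely, two factorizations of the same $M$ generate the same law of $(X,W)$ when $\Gamma,\varepsilon,\eta$ are kept fixed.

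Let $h(j)$ be the length of the longest directed path starting at $j$. Put $a(T)=1+\max_{k\in T}h(k)$ and $a(\varnothing)=0$. A set $T\not\ni j$ with $|T|\le q$ is *feasible* for $j$ if $\|m_j-M_T\beta\|_0\le s$ for some $\beta$. In each round of batch peeling, every unresolved node seeks a smallest feasible set among previously resolved nodes and adopts it as its child set. By Theorem 2 of Anonymous (2026), whose proof does not use rank, peeling uniquely recovers $(B,L)$ if and only if every $j$ satisfies:

**P1.** No $T$ with $a(T)<h(j)$ is feasible.

**P2.** Among feasible sets with $a(T)\le h(j)$, the set $\mathrm{ch}(j)$ is the unique smallest.

**P3.** For $T=\mathrm{ch}(j)$, only the true coefficients leave an $s$-sparse residual.

For $H\ge1$, let $\mathcal G_{q,H}$ contain the DAGs on $[d]$ with out-degree at most $q$ and all $h(j)\le H$. Taking $H=d$ leaves depth unrestricted. Fix $L$. For $G\in\mathcal G_{q,H}$, define two subsets of the space of nonzero edge weights:

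- $\mathcal F_G$ contains the weights at which P1–P3 do not all hold.
- $\mathcal N_G$ contains the weights at which some $B'\ne B$, with graph in $\mathcal G_{q,H}$, also makes every column of $M(I-B')$ $s$-sparse.

The first set describes failure of the algorithm, and the second describes failure of identification. Both are semialgebraic. The empty set has codimension $\infty$.

A *window* is a set $O$ of $p-s$ rows. Thus a vector is $s$-sparse exactly when it vanishes on some window. We write $L_O$ for the rows in $O$, $L_{O,U}$ for a submatrix, and $F_j=\{j\}\cup\mathrm{ch}(j)$.

## 3 IDENTIFICATION

### 3.1 Exact size of the failure set

**Theorem 1 (Girth law).** *Let $L$ have $s$-sparse columns and girth $g$, and put $N_H=1+q+\dots+q^H$. Then*

$$\min_{G\in\mathcal G_{q,H}}\operatorname{codim}\mathcal F_G=\min_{G\in\mathcal G_{q,H}}\operatorname{codim}\mathcal N_G=
\begin{cases}0,& g\le q+1,\\ g-q-1,& q+2\le g<2N_H,\\ \infty,& g\ge 2N_H.\end{cases}$$

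*In the first case, there is a star on which all weights fail.*

*Proof sketch.* A false sparse residual equals $Ly$ for a vector $y$ with $n\ge g$ nonzeros. Up to scale, such vectors have at most $n-g$ degrees of freedom. Producing a given $y$ from $q+1$ total-effect columns imposes at least $n-q-1$ independent equations on the weights. The difference is $g-q-1$, whatever $n$ is, which explains why long paths do no harm. A forest attains the bound. Appendices A.1–A.2 give the full proof. □

The theorem requires no genericity of $L$. The same count also shows that peeling abstains, rather than errs, when coverage or the degree bound fails.

**Corollary 2 (Identification and safe abstention).** *Let $g(L)\ge q+2$ and let $G$ be any DAG. Outside a set of weights of codimension at least $g(L)-q-1$, the model is reduced and the following hold.*

*(a) Peel only the columns of $M$ whose nodes have instruments. A node is resolved exactly when it and all its descendants have instruments and at most $q$ children. Every resolved node receives its true children and coefficients.*

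*(b) Under (A1)–(A3), the law of $(X,W)$ identifies $d$, the targets, $B$, and $L$ among reduced models satisfying (A1)–(A3), up to relabeling and scaling.*

In part (b), competing models are not required to satisfy P1–P3.

### 3.2 Girth and Steiner systems

Let $S_j$ be the support of $\ell_j$ and $S(A)=\bigcup_{j\in A}S_j$. Define

$$\gamma=\min\{|A|:\ |A|\ge2,\ |S(A)|\le s+|A|-1\}. \tag{4}$$

When all supports have size $s$, the inequality $\gamma\ge3$ says that each $(s-1)$-set lies in at most one support. The supports then form a *partial Steiner system*, and (4) is its usual girth.

**Proposition 3 (Girth is generically combinatorial).** *If every column has exactly $s\ge2$ nonzeros, then $g(L)\le\gamma$, with equality for almost all values of those nonzeros.*

Thus the uniform support patterns that work generically for every DAG of out-degree at most $q$ are exactly the partial Steiner systems of girth at least $q+2$. Their size is settled by the following known result.

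**High-girth existence theorem** (Delcourt & Postle, 2024, Theorem 1.6; for $s=3$, Kwan et al., 2024). *Fix $s\ge3$ and $g$. Call $p$ admissible if $s-i$ divides $\binom{p-i}{s-1-i}$ for $0\le i\le s-2$. For every sufficiently large admissible $p$, some family of $s$-subsets of $[p]$ has girth at least $g$ and covers each $(s-1)$-subset exactly once.*

**Theorem 4 (Capacity).** *Fix an integer $g\ge3$.*

*(a) If each column has exactly $s\ge3$ nonzeros and $g(L)\ge g$, then $d\le\binom{p}{s-1}/s$. For fixed $s$, equality is attained for all sufficiently large admissible $p$.*

*(b) If $s$ may be chosen freely, the least $p$ admitting a $p\times d$ matrix with $s$-sparse columns and girth at least $g$ is*

$$\log_2 d+\left(g-\tfrac32\right)\log_2\log_2 d+O_g(1).$$

In regime (a), a larger fixed out-degree or a larger fixed codimension of failure costs no capacity. In regime (b), each additional unit of either costs $\log_2\log_2d+O_g(1)$ measurements.

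### 3.3 Worked examples

The separation example of Anonymous (2026) has $s=4$ and

$$L^{\mathsf T}=\begin{pmatrix}1&7/10&0&0&11/10&4/5\\4/5&11/10&1&3/5&0&0\\0&0&9/10&6/5&7/10&1\end{pmatrix}.$$

Any two columns of $L$ cover all six rows and are independent on their two shared rows. Their mixtures therefore have at least five nonzeros. However, $\ell_1-\frac54\ell_2-\frac45\ell_3$ vanishes in rows 1 and 6. Hence $g(L)=3$, the least value that permits $q=1$.

The example uses the chain $1\to2\to3$ with $B_{32}=1/2$. Changing this weight to $16/25$ makes $m_1-(B_{21}+\frac54)m_2$ four-sparse for every $B_{21}$. This is the predicted failure in codimension one. With $q=2$, every weighting of $2\leftarrow1\to3$ fails.

For an example with $d>p$, take as supports the lines of $\mathbb F_3^n$, which are the triples summing to zero. Two lines cover at least five points and three cover at least six. Four cover at least seven unless they have the form $\{a,b,c\},\{a,u,v\},\{f,b,u\},\{f,c,v\}$ on six distinct points. Comparing sums would then give $a=f$. Thus $\gamma\ge5$, and 81 measurements generically identify any DAG of out-degree at most three on 1,080 latent variables.

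## 4 NEAR FAILURES AND SAMPLE PEELING

Estimation requires distance from failure. A codimension bound alone does not control that distance as the graph grows.

Consider a window $O$ and a set $U$ with $1\le|U|\le q+1$. Call $(O,U)$ *forced* if some $j$ has $F_j\subseteq U$ and $\ell_j$ vanishes on $O$. Equation (2) then makes the columns of $M_{O,U}$ dependent. Writing $\sigma_{\min}(A)=\min_{\|x\|_2=1}\|Ax\|_2$, define the **margin**

$$\Delta=\min\{\sigma_{\min}(M_{O,U}):\ (O,U)\text{ is not forced}\}.$$

Fix an integer $g$ with $q+2\le g\le g(L)$, and suppose that for some $R\ge1$:

(R1) *Conditioning:* $\|\ell_j\|_2\le R$, and $\sigma_{\min}(L_{O,D})\ge1/R$ whenever $O$ is a window, $|D|<g$, and $L_{O,D}$ has no zero column.

(R2) *Random weights:* the edge weights are independent with densities at most $R$. Almost surely, their magnitudes are at least $1/R$ and each column of $(I-|B|)^{-1}$ sums to at most $R$.

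Here $|B|$ is the entrywise absolute value. Every matrix with $g(L)\ge g$ satisfies (R1) for some $R$.

**Theorem 5 (Probability of a near failure).** *Under (R1)–(R2), for every DAG of out-degree at most $q$, every $\alpha\in(0,1)$, and every $\lambda>0$,*

$$\Pr(\Delta\le\lambda)\le C\,d^{q+1}\lambda^{\alpha(g-q-1)},$$

*where $C$ depends only on $s,g,R,\alpha$. If $g=g(L)$, some DAG and weight distribution satisfying (R2), for a suitable $R$, have $\Pr(\Delta\le\lambda)\ge c\lambda^{g-q-1}$ for all small $\lambda$, with $c>0$.*

*Proof sketch.* A near failure must transmit a non-negligible signal into about $g$ nodes close to $U$. We cut all edges entering those nodes, which makes the residual linear in their values. The cut weights supply a bounded joint density for those values. The remaining graph enters through one determinant whose negative moments are bounded at every depth. Appendix A.4 gives the full proof. □

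Figure 1 turns the margin into a recovery guarantee. It replaces the trimmed loss of IV-CRL by a singular-value test, so that nearly dependent regressors cannot fit noise.

> **Input:** normalized estimates $\widehat u_k$ of the instrument effects, and $s,q,\tau$.
>
> 1. Link $k$ and $l$ when $\min_\pm\|\widehat u_k\pm\widehat u_l\|_2\le2\tau$. Form $\widehat M$ from one representative of each connected group.
> 2. Peel in batches, declaring a set $T$ with $|T|\le q$ feasible for $j$ when some window satisfies $\sigma_{\min}(\widehat M_{O,T\cup\{j\}})\le\tau<\sigma_{\min}(\widehat M_{O,T})$. The last quantity is $\infty$ for $T=\varnothing$.
> 3. Return the groups and the selected child sets.

*Figure 1: Sample peeling. The running time is polynomial for fixed $s,q$.*

**Proposition 6 (Recovery from noisy effects).** *Assume (A1)–(A3), $g(L)\ge3$, and $p\ge s+2$. Suppose the latent variables are scaled so that $\|m_j\|_2=1$, and each $\widehat u_k$ is within $\rho$ of $\pm m_{t(k)}$. If $\Delta>0$ and $\sqrt{q+1}\,\rho\le\tau\le\Delta/3$, Figure 1 returns the true partition and DAG.*

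Under (R1)–(R2), this rescaling reduces $\Delta$ by at most a factor $R^2$. A sufficiently small multiple of $d^{-(q+1)/(\alpha(g-q-1))}$ is therefore enough accuracy for any fixed confidence level.

The constant $R$ can stay bounded when $d\gg p$. Fix $k\ge1$ and $s>2k(g-2)$, and take a prime $P\ge s$. Following Kautz & Singleton (1964), use as supports the graphs of polynomials of degree at most $k$ on $s$ points of $\mathbb F_P$. Then $p=sP$ and $d=P^{k+1}$. Give the nonzero loadings any magnitudes in $[1/2,3/2]$.

Two supports share at most $k$ rows. Among fewer than $g$ columns, each therefore has more than $s/2$ private rows, and a window omits all private rows of at most one column. Every $L_{O,D}$ in (R1) consequently contains a square triangular submatrix with diagonal magnitudes at least $1/2$. Also, $L_O$ has at most one zero column. Thus $g(L)\ge g$, and (R1) holds independently of $P$.

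Choosing $g$ large gives the following consequence. For any fixed $k,q$ and $\zeta>0$, there are loadings of constant sparsity with $d\asymp p^{k+1}$ for which accuracy $d^{-\zeta}$ suffices, with probability tending to one under (R2).

## 5 THE IV-CRL BENCHMARK REVISITED

We ran no simulations; the figures here are calculations. The main benchmark of Anonymous (2026) uses $d=5$, $p=50$, $s=10$, $q=1$, uniformly random supports, and continuously distributed weights. Two supports cover at most eleven rows with probability $401/\binom{50}{10}$. By Theorem 1 and Proposition 3,

$$\Pr(\text{P1–P3 fail})\le\binom d2\frac{401}{\binom{50}{10}}.$$

At $d=5$, this is below $4\times10^{-7}$. All 2,400 benchmark models therefore satisfy P1–P3 with probability above $.999$, consistent with the reported perfect oracle recovery. With the same 50 measurements and no conditioning on rank, the bound for one model remains below $.01$ at $d=700$.

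## 6 RELATED WORK

**Sparse loadings and instruments.** The model, peeling, and P1–P3 are due to Anonymous (2026). Ni (2026) proves identification for all edge weights when $L$ has full column rank and every mixture is denser than each contributing column. For equal column sparsities, that condition is $g(L)=\infty$, an endpoint of Theorem 1. The expansion condition of Anandkumar et al. (2013) is $\gamma=\infty$, and the generic half of Proposition 3 is a truncated form of their result. Both conditions force $d\le p$. Definition (3) is an error-tolerant relative of the spark of Donoho & Elad (2003).

**Latent graphs from mixing matrices.** Adams et al. (2021) give graphical conditions for identifying a sparsest linear latent model under a faithfulness assumption. Dai et al. (2026) characterize equivalence of linear non-Gaussian latent models through rank constraints. These results describe generic behavior graph by graph. We measure the exceptional set and give conditions on $L$ alone. Leyes Carreno et al. (2024) allow $d>p$ using perfect interventions and non-Gaussian disturbances, neither of which is needed here.

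**Geometry of faithfulness.** Uhler et al. (2013) and Lin et al. (2014) study the volume near the hypersurfaces on which partial correlations vanish. Theorem 5 answers the corresponding question for depropagation, where the loadings can raise the volume exponent arbitrarily.

**Designs and codes.** The constructions in Theorem 4 come from Kwan et al. (2024), Delcourt & Postle (2024), and Graham & Sloane (1980). Our contribution there is their optimality for causal depropagation.

## 7 DISCUSSION

The girth of the loadings determines whether depropagation works generically, how thin its worst failure set is, and up to what depth it needs no faithfulness assumption. Since algorithmic failure and nonidentifiability obey the same law, these thresholds belong to the model itself.

The results have limits. They are worst-case over DAGs, so a particular graph may need less girth. They use a known sparsity budget, and a loose budget can lower the girth. When $d>p$, the parameters are identified but individual latent values generally are not. We have not shown that the factor $d^{q+1}$ in Theorem 5 is necessary, or that exact Steiner capacity is compatible with bounded $R$.

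## A THEORY AND PROOFS

### A.1 Spurious fits

A *fit* is a nonzero $x\in\mathbb R^d$ with $\|x\|_0\le q+1$ and $\|Mx\|_0\le s$. It is *genuine* if it is a multiple of a column of $I-B$, and *spurious* otherwise. Put $y=(I-B)^{-1}x$, so that $Mx=Ly$. A genuine fit has $\|y\|_0=1$, and a spurious fit has $\|y\|_0\ge g(L)$.

**Lemma 7.**

*(a) If $e_j-\beta$ is a genuine fit and the support of $\beta$ contains neither $j$ nor a parent of $j$, then $\beta=Be_j$.*

*(b) If $B'$ is acyclic and every column of $I-B'$ is a genuine fit, then $B'=B$.*

*(c) If $g(L)\ge3$ and $O$ is a window, then $L_O$ has at most one zero column. Any set of fewer than $g(L)$ nonzero columns of $L_O$ is independent.*

*Proof.* (a) The fit is a multiple of some column $i$ of $I-B$, so its support is $F_i$. If $i\ne j$, then $i$ is a parent of $j$ in the support of $\beta$. Hence $i=j$, and the multiple is one.

(b) Column $j$ of $I-B'$ is a multiple of a column $\pi(j)$ of $I-B$. Invertibility makes $\pi$ a permutation, and the unit diagonal gives $j\in F_{\pi(j)}$. A nontrivial cycle of $\pi$ would give a directed cycle in the true DAG. Thus $\pi$ is the identity and all multiples are one.

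(c) Otherwise $\ker L_O$ contains a vector $y$ with $2\le\|y\|_0<g(L)$. □

**Lemma 8.** *Let $g=g(L)\ge q+2$. On any DAG, the weights admitting a spurious fit have codimension at least $g-q-1$.*

*Proof.* There are no spurious fits if $g=\infty$. Otherwise fix a window $O$, a set $U$ with $|U|\le q+1$, and a set $A$ with $|A|\ge g$. Consider the semialgebraic set of pairs $(y,B)$ satisfying

$$\operatorname{supp}y=A,\quad \|y\|_2=1,\quad L_Oy=0,\quad \operatorname{supp}\big((I-B)y\big)\subseteq U.$$

Lemma 7(c) gives $\operatorname{rank}L_{O,A}\ge g-1$. The possible $y$ therefore form a set of dimension at most $|A|-g$.

For fixed $y$, each $k\in A\setminus U$ imposes $\sum_iB_{ki}y_i=y_k\ne0$. This equation is either impossible or a proper affine constraint on row $k$. Different rows have disjoint parameters. With $E$ edges, every fiber thus has dimension at most $E-|A|+q+1$.

The set of pairs, and hence its projection to the weights, has dimension at most $E-g+q+1$. A finite union over $(O,U,A)$ covers all spurious fits. □

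### A.2 Proofs of Theorem 1 and Corollary 2

*Lower bound on codimension.* If there are no spurious fits, Lemma 7(a) shows that every feasible $T$ with $a(T)\le h(j)$ contains $\mathrm{ch}(j)$ and has the true coefficients. This gives P1–P3. Lemma 7(b) excludes a second factorization. Lemma 8 therefore bounds both codimensions when $g\ge q+2$.

*No failure when $g\ge2N_H$.* A node with $h(j)\le r$ has at most $N_r$ descendants, including itself. Consider a fit $e_j-\beta$ with $\beta$ supported on at most $q$ nodes of depth at most $H-1$. Its vector $y$ has at most

$$N_H+qN_{H-1}=2N_H-1<g$$

nonzeros, so the fit is genuine. Lemma 7(a) again gives P1–P3.

Now let $B'$ be a competing factorization, with depths $h'\le H$. We claim $h(j)\le h'(j)$, by induction on $h'(j)$. The child set $T$ of $j$ under $B'$ is feasible, and induction gives $a(T)\le h'(j)$. P1 gives $h(j)\le a(T)$, proving the claim. Every child under $B'$ consequently has true depth at most $H-1$. All columns of $I-B'$ are then genuine, and $B'=B$.

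*Attainment when $g<2N_H$.* Choose $y$ attaining (3), with support $A$, and scale it so that $y_j=1$ for some $j\in A$. Leave the nodes outside $A$ isolated.

Place $\min\{g,N_H\}$ nodes of $A$ in a $q$-ary tree rooted at $j$, filled level by level and directed away from the root. At most $qN_{H-1}$ nodes remain. Arrange them in $r\le q$ further $q$-ary trees of depth at most $H-1$. If $r>0$, the first tree is complete, so $h(j)=H$ and $|\mathrm{ch}(j)|=q$.

Let $T$ consist of the $r$ further roots and $|\mathrm{ch}(j)|-r$ children of $j$. Then $|T|=|\mathrm{ch}(j)|=\min\{q,g-1\}$. Each $k\in A\setminus(T\cup\{j\})$ has a unique parent $i$. Impose

$$B_{ki}=y_k/y_i. \tag{5}$$

This fixes exactly $\max\{0,g-q-1\}$ weights. For all values of the others, $x=(I-B)y$ is a spurious fit supported on $T\cup\{j\}$, with $x_j=1$. If $r=0$, it violates P3. If $r>0$, the set $T\ne\mathrm{ch}(j)$ violates P2.

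Finally, replace column $j$ of $I-B$ by $x$. Node $j$ has no parents and the members of $T$ have depth at most $H-1$, so the new graph lies in $\mathcal G_{q,H}$. The new $j$th loading column is $Ly$ and the others are unchanged. The same weights therefore lie in $\mathcal N_G$. □

*Proof of Corollary 2.* Use Lemma 8 to exclude spurious fits. A dependence between two columns of $M$ would be a genuine fit with $Mx=0$, so some $\ell_j$ would vanish. This contradicts $g(L)\ge3$, and the model is reduced.

For (a), suppose inductively that the resolved set contains the children of all its members. It then contains no parent of an unresolved node $j$. By Lemma 7(a), every feasible resolved set contains $\mathrm{ch}(j)$ and has the true coefficients. Conversely, once its members are resolved, $\mathrm{ch}(j)$ is available and feasible if its size is at most $q$. This proves (a).

For (b), a reduced competitor has the same $M$ after relabeling and scaling, and Lemma 7(b) applies. □

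### A.3 Supports and capacity

*Proof of Proposition 3.* Suppose $\gamma<\infty$ and let $A$ attain it. If $\gamma=2$, the two supports share a row and cover at most $s+1$ rows. Canceling that row gives $g(L)=2$.

If $\gamma\ge3$, choose $j\in A$ and exchange one element of $S_j$ for an element of $S(A)\setminus S_j$. The resulting $s$-set $S$ is not a support, since two supports always cover at least $s+2$ rows. As $|S(A)\setminus S|\le\gamma-1$, some nonzero $y$ supported in $A$ has $Ly$ supported in $S$. It cannot have just one nonzero, so $g(L)\le\gamma$.

Conversely, fix $2\le|A|<\gamma$ and an $s$-set $S$. Obtain $A'$ by removing from $A$ the index, if any, with $S_j=S$. Every nonempty $D\subseteq A'$ satisfies $|S(D)\setminus S|\ge|D|$: this is immediate for singletons and follows from (4) otherwise. By Hall's theorem, some $|A'|\times|A'|$ minor of $L_{S^c,A'}$ is a nonzero polynomial. Outside the zeros of these finitely many polynomials, any $y$ supported in $A$ with $Ly$ supported in $S$ vanishes on $A'$. Hence $g(L)\ge\gamma$. □

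*Proof of Theorem 4.* (a) Proposition 3 gives $\gamma\ge3$. Counting $(s-1)$-subsets yields $sd\le\binom p{s-1}$. Generic loadings on a high-girth Steiner system attain equality.

(b) Put $r=g-2$ and assume $d\ge g$. Lemma 7(c) gives $p-s>r$. A set $Y$ of $s+r$ rows contains the supports of at most $r+1$ columns. Indeed, after deleting any $s$ rows of $Y$, those columns occupy $r$ coordinates. At most one is zero, and at most $r$ are nonzero, by Lemma 7(c).

Each support lies in at least $\binom{p-s}{r}$ such sets $Y$. Therefore

$$d\le(r+1)\frac{\binom p{s+r}}{\binom{p-s}r}=(r+1)\frac{\binom{p+r}{s+r}}{\binom{p+r}r}=O_g\!\left(\frac{2^p}{p^{r+1/2}}\right).$$

For the matching construction, follow Graham & Sloane (1980). Take $p>r$, a prime $P\in[p,2p]$, and $s=\lfloor p/2\rfloor$. Embed $[p]$ in $\mathbb F_P$ and group its $s$-subsets by their first $r$ power sums. Some group has at least $\binom ps/P^r=\Omega_g(2^p/p^{r+1/2})$ members.

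Distinct members $S,S'$ satisfy $|S\setminus S'|>r$. Otherwise Newton's identities would make the disjoint nonempty sets $S\setminus S'$ and $S'\setminus S$ the root sets of the same polynomial. Thus $\gamma\ge r+2=g$, and Proposition 3 supplies the loadings. Inverting the matching bounds proves (b). □

### A.4 Proof of Theorem 5

Constants $C,c>0$ depend only on $s,g,R,\alpha$. We may assume $\lambda$ is below a sufficiently small such constant.

Let $B^D$ be $B$ with its rows in $D$ set to zero. Pad subvectors with zeros when necessary. If $(I-B)y$ is supported in $D$, then

$$y=(I-B^D)^{-1}y_D. \tag{6}$$

By (R2), this inverse has $\ell_1$ operator norm at most $R$.

**Step 1: a near failure has a small witness.** Suppose $\Delta\le\lambda$. Choose an unforced pair $(O,U)$ and a nonzero $x$ supported in $U$ with $\|M_Ox\|_2\le\lambda\|x\|_2$. Put $y=(I-B)^{-1}x$. By (6), we can scale so that $\|y_U\|_2=1$. Then $\|y\|_1,\|x\|_1\le C$ and $\|L_Oy\|_2\le C\lambda$.

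Let $\nu$ index the zero column of $L_O$, if there is one. Start with $D=U$. While $|D\setminus\{\nu\}|<g-1$, add a new child of some $i\in D$ with $|y_i|\ge\delta$. We claim this is always possible for a sufficiently small constant $\delta>0$ and $\lambda\le\delta$.

If the process stalls, every edge leaving $D$ starts at a node with $|y_i|<\delta$. Equation (6) gives $\|y_{D^c}\|_1\le gR\delta$. Applying (R1) to $D\setminus\{\nu\}$ then gives

$$\sum_{i\ne\nu}|y_i|\le C(\lambda+\delta),$$

with $C$ independent of $\delta$. For small $\delta$, the normalization forces $\nu$ to exist, to lie in $U$, and to satisfy $|y_\nu|\ge1/2$. Since the pair is unforced, $\nu$ has a child $k\notin U$. From $x_k=0$,

$$\frac1{2R}\le|B_{k\nu}y_\nu|=\Big|y_k-\sum_{i\ne\nu}B_{ki}y_i\Big|\le C(\lambda+\delta).$$

This is a contradiction for small $\delta$, which we now fix.

The process ends with $|D|\le g$ and $|D'|=g-1$, where $D'=D\setminus\{\nu\}$. Put $O'=O\cap S(D)$. Then $D'$ indexes the nonzero columns of $L_{O',D}$, and $\sigma_{\min}(L_{O',D'})\ge1/R$.

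There are at most $d^{q+1}$ choices of $U$, at most $(gq+1)^g$ choices of $D$ given $U$, and at most $2^{sg}$ choices of $O'$ given $D$. It suffices to bound the probability of a witness for one fixed triple $(U,D,O')$.

**Step 2: a witness produces volume.** For $v\in\mathbb R^U$, put $y(v)=(I-B^U)^{-1}v$. For a sufficiently large constant $C_1$, let $V$ be the set of $v$ such that:

- $\|v\|_2\le3$ and $\|L_{O'}y(v)\|_2\le C_1\lambda$;
- every $k\in D\setminus U$ has a parent $i$ with $|y_i(v)|\ge\delta/2$.

The map $v\mapsto y(v)$ has bounded norm. For small $\lambda$, a witness $y$ therefore places all vectors $\theta y_U+w$ in $V$, where $1\le\theta\le2$, $w\perp y_U$, and $\|w\|_2\le\lambda$. Hence

$$\operatorname{vol}(V)\ge c\lambda^{|U|-1}\ge c\lambda^q. \tag{7}$$

**Step 3: the expected volume is small.** Condition on $B^D$ and fix $v$. Reveal the rows in $D\setminus U$ in topological order. Before row $k$ is revealed, the values $y_i(v)$ at its parents are determined. If one has magnitude at least $\delta/2$, then $y_k(v)=\sum_iB_{ki}y_i(v)$ has conditional density at most $2R/\delta$. Integrating in reverse order shows that the law of $y_{D\setminus U}(v)$, restricted to the parent conditions defining $V$, has density at most $C$.

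Let $N$ consist of the columns in $D$ of $L_{O'}(I-B^D)^{-1}$. By (6), $L_{O'}y(v)=Ny_D(v)$, and $y_U(v)=v$. Fubini's theorem gives

$$\mathbb E[\operatorname{vol}(V)\mid B^D]\le C\operatorname{vol}\{z\in\mathbb R^D:\|z\|_2\le C,\ \|Nz\|_2\le C_1\lambda\}.$$

Let $Q$ be the pseudoinverse of $L_{O',D'}$, so $\|Q\|\le R$. Put $J=\det(QN_{D'})$, where $N_{D'}$ keeps the columns in $D'$. For each value of the possible coordinate outside $D'$, the remaining coordinates occupy volume at most $C\lambda^{g-1}/|J|$. By Markov's inequality, the conditional probability of (7) is at most

$$\min\{1,\ C\lambda^{g-q-1}/|J|\}\le C\lambda^{\alpha(g-q-1)}|J|^{-\alpha}. \tag{8}$$

**Step 4: the determinant has a bounded negative moment.** Let $w_i$ be independent, with densities at most $R$ and $\sum_i|w_i|\le R$. For deterministic coefficients,

$$\mathbb E\Big|c_0+\sum_{i\ge1}c_iw_i\Big|^{-\alpha}\le C|c_0|^{-\alpha}. \tag{9}$$

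Indeed, if every $|c_i|\le|c_0|/(2R)$ for $i\ge1$, the affine form has magnitude at least $|c_0|/2$. Otherwise it has density at most $2R^2/|c_0|$, and (9) follows because $\alpha<1$.

Column $k$ of $N$ equals

$$(\ell_k)_{O'}+\sum_{i\in\mathrm{ch}(k)\setminus D}B_{ik}\,L_{O'}(I-B^D)^{-1}e_i.$$

No path of $B^D$ enters $D$. The vectors multiplying $B_{ik}$ therefore depend only on edges with both ends outside $D$. Condition on those weights. The columns of $N$ are now independent, and $J$ is affine in the weights leaving any one $k\in D'$.

Apply (9) once for each $k\in D'$. Each application replaces column $k$ by $(\ell_k)_{O'}$, so

$$\mathbb E|J|^{-\alpha}\le C\,|\det(QL_{O',D'})|^{-\alpha}=C.$$

Taking expectations in (8) and summing over the triples proves the upper bound.

**Sharpness.** First, any spurious fit $x$ forces $\Delta=0$. Suppose instead that $\Delta>0$. Let $U=\operatorname{supp}x$ and choose a window with $M_Ox=0$. The pair must be forced, by a node $\nu$ that is unique by Lemma 7(c). The nonzero vector $x-x_\nu(I-B)e_\nu$ then lies in the kernel of the unforced pair $(O,U\setminus\{\nu\})$, a contradiction.

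Now use the forest of Appendix A.2 with $H=d$. Draw its weights uniformly from a small box, avoiding zero weights, centered at a point satisfying (5). On this box $\Delta$ is Lipschitz, and it vanishes whenever the $g-q-1$ specified coordinates satisfy (5). Thus $\Pr(\Delta\le\lambda)\ge c\lambda^{g-q-1}$ for small $\lambda$, with $c>0$ depending on the box. □

### A.5 Proof of Proposition 6

For $j\ne k$, choose a window meeting both $S_j$ and $S_k$. The pair $(O,\{j,k\})$ is unforced, so $\|m_j\pm m_k\|_2\ge\sqrt2\Delta$. Instruments sharing a target have sign-adjusted distance at most $2\rho\le2\tau$. All other pairs have distance at least $\sqrt2\Delta-2\rho>2\tau$. Step 1 therefore recovers the partition.

After aligning signs, each tested singular value changes by at most $\sqrt{q+1}\,\rho\le\tau$. Its estimate is thus at most $\tau$ exactly when the pair is forced. Step 2 accepts $T$ precisely when, for some window, $(O,T\cup\{j\})$ is forced and $(O,T)$ is not.

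Suppose all earlier rounds were correct. Acceptance gives a node $\nu$ with $j\in F_\nu\subseteq T\cup\{j\}$. No resolved node is a parent of $j$, so $\nu=j$ and $\mathrm{ch}(j)\subseteq T$. Conversely, if $\mathrm{ch}(j)\subseteq T$, any window on which $\ell_j$ vanishes certifies acceptance, by Lemma 7(c). The smallest accepted set is therefore $\mathrm{ch}(j)$, and induction over the rounds completes the proof. □
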